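\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\normalfont(\roman*)}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diag}{\mathbf{v}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\widehat{d}_1}
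\renewcommand{\phi}{\varphi}

\title{Sharp Inverse Stability Exponents for Hybrid Transforms of Euler Characteristic Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid transforms turn the Euler characteristic profile of a filtration into a continuous function that depends on a kernel. Hacquard and Lebovici proved that they are stable for the signed $1$-Wasserstein distance. In this article, we determine how far this inequality can be reversed when the kernel is chosen as well as possible. We consider pairs of one-critical $m$-parameter filtrations with at most $N$ simplices, values in $[1,2]^m$ and equal total Euler characteristic, and we observe their transforms on $[0,1]^m$. Let $m\geq2$ and $\delta=N^\gamma$ with $\gamma<1$. Among kernels in the unit ball of $C^s$, the best separation that can be guaranteed for profiles at distance at least $\delta$ is $\delta^{1+s}N^{-3/2-2s+o(1)}$, in every $L^q$ norm. In particular, the best bounded kernel loses a factor $N^{3/2+o(1)}$. For $m=1$ and $\gamma<0$, the answer is $\delta^{1+s}N^{-1/2-s+o(1)}$. For each $s$, one random Fourier series attains these exponents for all $m$, $q$ and $\gamma$, and it suffices to evaluate its transform at $O(N\log^9N)$ random points.
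\end{abstract}

\section{Introduction}

A filtered simplicial complex has to be turned into a vector before most learning algorithms can use it. An inexpensive way to do so is to record the Euler characteristic of each complex of the filtration. The resulting \emph{Euler characteristic profile} is defined for any number of parameters \citep{beltramo,dlotko}. It can be processed further by the \emph{hybrid transforms} of \citet{lebovici}: one pushes the filtration forward along a non-negative linear form $\xi$ and integrates the Euler curve so obtained against a kernel $\kappa$. The output is a function of $\xi$.

\citet{HL} showed experimentally that a few values of this function can classify data nearly as well as the whole profile. They choose the kernel by cross-validation from a short list of smooth functions. In Section~5 of their article, they prove that the $L^q$ distance between two transforms is at most a constant times $\|\kappa\|_\infty$ times the signed $1$-Wasserstein distance of \citet{oudot} between the profiles. Close profiles thus have close transforms. Classification also relies on the opposite property, that distant profiles have distant transforms. Reconstruction results are available for particular kernels \citep{lebovici}, but to our knowledge it was not known how large a separation a kernel can guarantee, nor which kernels achieve it.

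Related questions have been studied for other descriptors. Inverse bounds for common vectorizations of persistence diagrams must deteriorate with the number of points \citep{carrierebauer}. A sampled hybrid transform is a signed sum of ridge functions over a multiset. Embeddings of multisets by such sums can be injective, but they are not bi-Lipschitz \citep{amir}, and their H\"older exponents in expectation are studied by \citet{davidson} for standard activation functions. The pushforward step taken alone is a form of slicing. For $N$ points and all directions, sliced Wasserstein distances control Wasserstein distances up to a factor that is essentially quadratic in $N$ \citep{carriere,dym}. \citet{nilesweed} prove Lipschitz comparisons for finitely supported measures under further hypotheses on the pair. Comparisons for general measures are given by \citet{carlier} and \citet{zighem}, and for restricted sets of directions in \citet{cramerwold}. In these works on slicing, the whole projected measure is observed in each direction. A hybrid transform only tests it against the dilates of one kernel, which is fixed before the data are seen.

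\paragraph{Contributions and outline.}
We work with pairs of one-critical $m$-parameter filtrations that have at most $N$ simplices, values in $[1,2]^m$ and equal total Euler characteristic, and with $\xi\in[0,1]^m$. The definitions are recalled in Section~\ref{sec:def}, and the following results are stated in Section~\ref{sec:results}.
\begin{itemize}
\item Given any finite list of kernels, we construct two filtrations whose profiles are far apart and whose transforms are uniformly close (Theorem~\ref{thm:obstruction}). For $m\geq2$ and one kernel bounded by $1$, the profiles differ by $N$ in $L^1$ and the transforms by at most $N^{-1/2}$, up to logarithmic factors. For a smooth kernel, $N^{-1/2}$ can be replaced by any negative power of $N$.
\item For each regularity $s\geq0$, we exhibit a kernel for which this construction is the worst case, up to subpolynomial factors (Theorem~\ref{thm:kernel}). This gives the optimal exponents for all $m\geq1$ and $q\in[1,\infty]$, at distances $N^\gamma$ with $\gamma<1$ if $m\geq2$ and $\gamma<0$ if $m=1$ (Corollary~\ref{cor:exponents}).
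\item At these distances, the same guarantee holds for all pairs at once from $O(N\log^9N)$ random evaluations of the transform (Theorem~\ref{thm:sampling}). At distance $1$, no real kernel can do with fewer than $N$ evaluations (Proposition~\ref{prop:few}).
\end{itemize}
All proofs are gathered in Section~\ref{sec:proofs}.

\section{Descriptors and distances}\label{sec:def}

We use the following conventions.
\begin{enumerate}
\item The space $\R^m$ carries the coordinatewise order and the $\ell^1$ norm $\|\cdot\|$. We write $\diag=(1,\dots,1)$ and $\Sigma=\{\theta\in\R_+^m:\|\theta\|=1\}$.
\item Step functions have finitely many jumps and are taken right-continuous. The \emph{variation} of a step function $G$ is the sum of the absolute values of its jumps, and $\mathrm{d}G$ is the signed measure formed by these jumps.
\item For $s\geq0$, let $\A_s$ be the set of integrable functions $\kappa:\R\to\R$ with $\|\kappa\|_{C^s}\leq1$. This norm is the sum of the supremum norms of the derivatives of order $0$ to $\lfloor s\rfloor$ and, if $s\notin\Z$, of the H\"older seminorm of exponent $s-\lfloor s\rfloor$ of the last one. For $s=0$, we do not require continuity.
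\item The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $m$, on $s$ and, where these occur, on $\eps$ and on the kernel $\kappa_s$ of Section~\ref{sec:kernel}.
\end{enumerate}

\subsection{Euler characteristic tools}

A \emph{one-critical $m$-parameter filtration} $\F$ of a finite simplicial complex $\mathcal K$ is given by a non-decreasing map $\sigma\in\mathcal K\mapsto t(\sigma)\in\R^m$, through $\F_x=\{\sigma:t(\sigma)\leq x\}$. Its \emph{Euler characteristic profile} is $\chi_\F:x\mapsto\chi(\F_x)$. For $\xi\in\R_+^m$, the \emph{pushforward} $\xi_*\chi_\F$ is the Euler curve of the one-parameter filtration given by $\sigma\mapsto\xi\cdot t(\sigma)$. The \emph{hybrid transform} with kernel $\kappa\in L^1(\R)$ is
\[
\psi^\kappa_\F(\xi)=\int_\R\kappa(t)\,\xi_*\chi_\F(t)\dd t=-\sum_{\sigma\in\mathcal K}(-1)^{\dim\sigma}\,\overline\kappa\big(\xi\cdot t(\sigma)\big),
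\]
where $\overline\kappa$ is the primitive of $\kappa$ that vanishes at $+\infty$.

\subsection{Pairs of filtrations}

\begin{definition}
An \emph{$N$-pair} consists of one-critical $m$-parameter filtrations $\F,\F'$ of complexes $\mathcal K,\mathcal K'$ with at most $N$ simplices each, such that all filtration values lie in $[1,2]^m$ and $\chi(\mathcal K)=\chi(\mathcal K')$.
\end{definition}

The last condition says exactly that the signed $1$-Wasserstein distance between the profiles is finite. To an $N$-pair we attach the signed measure
\[
\mu=\sum_{\sigma\in\mathcal K}(-1)^{\dim\sigma}\delta_{t(\sigma)}-\sum_{\sigma\in\mathcal K'}(-1)^{\dim\sigma}\delta_{t'(\sigma)}.
\]
It has integer weights, total mass zero, total variation at most $2N$ and support in $[1,2]^m$. Conversely, every such measure comes from an $N$-pair, namely two filtrations of a set of isolated vertices whose values are the atoms of $\mu^+$ and of $\mu^-$.

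All the quantities that we compare depend only on $\mu$. The \emph{signed $1$-Wasserstein distance} $\dist=\dist(\chi_\F,\chi_{\F'})$ is the least value of $\sum_x\|x-\pi(x)\|$ over the bijections $\pi$ from the atoms of $\mu^+$ to those of $\mu^-$, counted with multiplicity. The differences of the profiles, of their pushforwards and of their transforms are
\begin{gather*}
\phi(x)=\mu(\{z:z\leq x\}),\qquad \phi_\xi(t)=\mu(\{z:\xi\cdot z\leq t\}),\\
\Psi^\kappa(\xi)=\int_\R\kappa(t)\phi_\xi(t)\dd t=-\int\overline\kappa(\xi\cdot z)\dd\mu(z).
\end{gather*}
In this setting, the stability results of \citet[Section~5]{HL} read
\begin{equation}\label{eq:stability}
\|\phi\|_{L^1(B)}\leq\eta^{m-1}\,\dist\qquad\text{and}\qquad\sup_{\xi\in[0,1]^m}|\Psi^\kappa(\xi)|\leq\|\kappa\|_\infty\,\dist,
\end{equation}
where $B$ is any axis-parallel cube of side $\eta$. When $m=1$, one has $\dist=\|\phi\|_1$. Our subject is the best converse to the second inequality.

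\begin{definition}
Let $q\in[1,\infty]$ and $\delta>0$. The \emph{separation} of a kernel $\kappa$ is
\[
\omega^\kappa_q(N,\delta)=\inf\big\{\|\Psi^\kappa\|_{L^q([0,1]^m)}:\ \text{$N$-pairs with }\dist\geq\delta\big\}.
\]
\end{definition}

\section{Inverse stability properties}\label{sec:results}

To treat all values of $m$ together, put $N_*=1$ if $m=1$ and $N_*=N$ if $m\geq2$. For $N\geq3$ and $\eta\in(0,1]$, write
\[
\tau=\eta^{1+s}N^{-1/2-s}\qquad\text{and}\qquad\Lambda=\log(N/\eta).
\]
We show that $\tau$ is, up to subpolynomial factors, the best separation at distance $\eta N_*$.

\subsection{An obstruction for all kernels}

The first result is stated for a list of kernels, so that it also applies when the kernel is selected by cross-validation.

\begin{theorem}\label{thm:obstruction}
Let $m\geq1$ and $s\geq0$, and let $N$ be large enough in terms of $m$ and $s$. For all $\eta\in(0,1]$ and all $\kappa^1,\dots,\kappa^D\in\A_s$, there is an $N$-pair such that
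\[
\dist\geq\frac{c\,\eta N_*}{\log^3N},\qquad\|\chi_\F-\chi_{\F'}\|_{L^1([1,2]^m)}\geq\frac{c\,\eta^mN_*}{\log^3N},
\]
and
\[
\max_{1\leq i\leq D}\ \sup_{\xi\in[0,1]^m}\big|\Psi^{\kappa^i}(\xi)\big|\leq C(\log N)^{1+s}\sqrt{\log(DN/\eta)}\;\tau.
\]
\end{theorem}

The profiles of an $N$-pair differ by at most $2N$ at any point. For $m\geq2$ and $\eta=1$, those of Theorem~\ref{thm:obstruction} are thus almost as far apart in $L^1([1,2]^m)$ as possible, so the loss is not an artefact of the distance $\dist$. Replacing $[0,1]^m$ by a fixed box $[0,R]^m$ only changes the constants, since it amounts to replacing $\kappa$ by $R\kappa(R\,\cdot)$.

\begin{example}
The primitive kernels $\exp(-t^4)$, $t^4\exp(-t^4)$ and $\cos t$ used by \citet{HL} are smooth, and only their values on $[0,2m]$ matter here. After a cut-off and a normalization, Theorem~\ref{thm:obstruction} applies to them with every $s$. Hence, for $m\geq2$, any $A>0$ and all large $N$, some $N$-pair has profiles at $L^1$ distance at least $c_AN/\log^3N$, while its transforms for these three kernels agree up to $N^{-A}$ on $[0,1]^m$.
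\end{example}

\subsection{Kernel choice}\label{sec:kernel}

A kernel that matches Theorem~\ref{thm:obstruction} should respond to every frequency as strongly as its regularity allows. Let $\sigma_0,\sigma_1,\dots$ be independent uniform random signs. On $\TT=\R/\Z$, consider the series
\begin{equation}\label{eq:series}
S(u)=\sum_{l\geq1}w_l\sum_{2^{l-1}\leq|j|<2^l}\sigma_{|j|}\,e^{2\pi\mathrm{i}ju},\qquad w_l=l^{-2}\,2^{-l(s+1/2)}.
\end{equation}
It is real and even, and almost surely it belongs to $C^s(\TT)$; see Lemma~\ref{lem:signs}. Fix a smooth function $\zeta$ with compact support in $(0,\infty)$ and equal to $1$ on $[1/4,2]$. Define
\[
\kappa_s(t)=c_s\,\zeta(t)\,\frac{S(\log_4t)}{t},
\]
where $c_s>0$ is chosen so that $\kappa_s\in\A_s$. This kernel does not depend on $m$, $N$ or $\eta$.

\begin{theorem}\label{thm:kernel}
Let $s\geq0$. Almost surely, the kernel $\kappa_s$ has the following property. For all $m\geq1$ and $\eps>0$, there are $c,C>0$ such that, for all $N\geq3$, all $\eta\in(0,1]$ and every $N$-pair with $\dist\geq\eta N_*$, the inequality
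\[
|\Psi^{\kappa_s}(\xi)|\geq c\,N^{-\eps}\Lambda^{-C}\,\tau
\]
holds on a subset of $[0,1]^m$ of Lebesgue measure at least $c\Lambda^{-8}$.
\end{theorem}

From now on, we fix a realization of $\kappa_s$ with this property. Theorem~\ref{thm:obstruction} bounds the transform everywhere and Theorem~\ref{thm:kernel} bounds it from below on a large set. The optimal exponents are therefore the same in all $L^q$ norms.

\begin{corollary}\label{cor:exponents}
Fix $m\geq1$, $s\geq0$, $q\in[1,\infty]$ and $\gamma\in\R$, and let $\delta=N^\gamma$. As $N\to\infty$,
\[
\sup_{\kappa\in\A_s}\omega_q^\kappa(N,\delta)=
\begin{cases}
\delta^{1+s}\,N^{-1/2-s+o(1)}&\text{if $m=1$ and $\gamma<0$},\\[2pt]
\delta^{1+s}\,N^{-3/2-2s+o(1)}&\text{if $m\geq2$ and $\gamma<1$}.
\end{cases}
\]
The separation of the single kernel $\kappa_s$ satisfies the same estimates.
\end{corollary}

For bounded kernels, reversing the stability inequality in these ranges thus costs a factor $N^{1/2+o(1)}$ with one parameter and $N^{3/2+o(1)}$ with two. Further parameters do not change the exponent.

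\subsection{Number of evaluations}

In applications, only finitely many values of the transform are computed. An almost linear number of them retains the guarantee of Theorem~\ref{thm:kernel}.

\begin{theorem}\label{thm:sampling}
Let $s\geq0$, $m\geq1$ and $\eps>0$. There are $c,C>0$ such that the following holds for all $N\geq3$ and $\eta\in(0,1]$. Let $\xi_1,\dots,\xi_M$ be independent and uniform in $[0,1]^m$, with $M\geq CN\Lambda^9$. With probability at least $1-e^{-N}$, every $N$-pair with $\dist\geq\eta N_*$ satisfies
\[
\max_{1\leq i\leq M}|\Psi^{\kappa_s}(\xi_i)|\geq c\,N^{-\eps}\Lambda^{-C}\,\tau.
\]
\end{theorem}

At distance $1$, this number of evaluations is optimal up to a factor $O(\log^9N)$. This is a direct consequence of a theorem of \citet{hobby}.

\begin{proposition}\label{prop:few}
Let $\kappa:\R\to\R$ be integrable and let $\xi_1,\dots,\xi_M\in\R_+^m$ with $M<N$. There is an $N$-pair with $\dist\geq1$ and $\Psi^\kappa(\xi_i)=0$ for all $i$.
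\end{proposition}

\subsection{Take-home message and extensions}

The exponent $3/2$ has two sources. When $m\geq2$, a factor $N$ is lost before any kernel is applied, because only non-negative linear forms are used: in the proof of Theorem~\ref{thm:obstruction}, the pushforward curves differ pointwise by $O(\log N)$. A further factor $\sqrt N$ is lost because a kernel fixed in advance cannot follow the signs of the remaining difference. Smoothness of the kernel adds to the loss.

These are worst-case statements, and they are compatible with the good performance of smooth kernels on particular data sets. We do not determine the exact subpolynomial factors, nor the separation at distances much larger than $1$ when $m=1$. Theorem~\ref{thm:sampling} concerns random evaluation points and says nothing about regular grids of the same size.

\section{Proofs}\label{sec:proofs}

Throughout this section, $p=\lfloor s\rfloor+2$. By Taylor's formula, if $\kappa\in\A_s$ and $I$ is a bounded interval, then
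\begin{equation}\label{eq:taylor}
\|\kappa-P\|_{L^\infty(I)}\leq C|I|^s\quad\text{for some polynomial $P$ of degree at most $\lfloor s\rfloor$.}
\end{equation}

\subsection{Proofs of the obstructions}

We start from a continuous signed measure that is almost invisible from non-negative directions. This is the familiar mechanism behind the ill-posedness of limited-angle tomography \citep{natterer}. We then have to round this measure to an integer one in a way that the kernels do not detect.

\subsubsection{Unbiased rounding with exact moments}

The next lemma applies the classical device of dithering \citep{schuchman} twice, first to a function and then to the moments of the rounding error.

\begin{lemma}\label{lem:rounding}
Let $T:[0,1)\to\R$ be $1$-Lipschitz, and monotone on each side of some point. There is a random integer-valued step function $G$ on $[0,1)$ such that
\begin{enumerate}
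\item $\E\,G(t)=T(t)$ for all $t$;
\item $|G-T|\leq C$, and the variation of $G$ is at most $C$;
\item $G-T$ is orthogonal to all polynomials of degree less than $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(\int_0^1t^if(t)\dd t)_{0\leq i<p}$ the moment vector of $f$. Let $z_j^0=j/(p+1)$ for $1\leq j\leq p$. The moment vector of $\sum_j(\ind_{[0,z_j)}-\ind_{[0,z_j^0)})$ is a smooth function of $z\in(0,1)^p$. It vanishes at $z^0$, where its Jacobian is an invertible Vandermonde matrix. It thus has a continuous right inverse on $[0,1/Q]^p$ for some integer $Q$. Multiplying by $Q$, we obtain a measurable family $(\Gamma_y)_{y\in[0,1]^p}$ of integer-valued step functions, with values and variation bounded by $C$, such that $\Gamma_y$ has moment vector $y$.

Let $X$ and $Y$ be independent and uniform in $[0,1)$ and $[0,1)^p$ respectively. The step function $G^0=\lfloor T+X\rfloor$ has mean $T$, satisfies $|G^0-T|\leq1$ and has variation at most $4$. The moment vector $v$ of $G^0-T$ lies in $[-1,1]^p$ and has mean zero. Write $v+Y=b+Y'$ with $b\in\Z^p$ and $Y'\in[0,1)^p$. Given $X$, the vector $Y'$ is uniform. Hence $Y'$ has the law of $Y$, and $\E\,b=\E\,v=0$. With $(\mathbf e_i)$ the canonical basis of $\R^p$, set
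\[
G=G^0-\sum_ib_i\,\Gamma_{\mathbf e_i}-\Gamma_{Y'}+\Gamma_Y.
\]
The correction $G-G^0$ has mean zero, which gives (i). Its values and variation are bounded, which gives (ii). The moment vector of $G-T$ is $v-b-Y'+Y=0$, which gives (iii).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:obstruction}}

We first assume that $m\geq2$.

\paragraph{Construction.}
Put
\[
k=\lceil(s+2)\log_2N\rceil,\qquad a=\frac1{32k},\qquad n=\Big\lfloor\frac{N}{C_0k}\Big\rfloor,\qquad b_j=(-1)^j2^{-k}\binom kj\quad(0\leq j\leq k),
\]
where $C_0$ is a large constant. Let $u_0(t)=\max(0,\min(t,1/2-t))$, let $\vartheta$ be the uniform density on $[0,2a]$, and let $u=u_0*\vartheta^{*k}$. Repeated convolution is the standard way to build cut-offs with many controlled derivatives \citep[Section~1.3]{hormander}. The function $u$ is $1$-Lipschitz, supported in $[0,9/16]$, and affine with slope $1$ on $[1/16,1/4]$. It is unimodal, being a convolution of log-concave functions.

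Let $T_j=nb_ju$, which is $n$-Lipschitz. On each cell $[i/n,(i+1)/n)$ that meets $[0,9/16]$, apply Lemma~\ref{lem:rounding} to $t\mapsto T_j((i+t)/n)$, independently for all $i$ and $j$. Extending by zero, we obtain integer-valued step functions $G_0,\dots,G_k$ supported in $[0,3/4]$, with $\E\,G_j=T_j$ and $|G_j-T_j|\leq C$ on $\R$. Since $T_j$ is continuous, the jumps at the ends of the cells are bounded, and $G_j$ has variation at most $Cn$.

Let $\mu$ be the sum over $j$ of the images of $\mathrm dG_j$ under the maps
\[
t\longmapsto\diag+\eta\,(t\diag+ja\,\mathbf e_1).
\]
This measure is carried by $k+1$ parallel segments in $[1,2]^m$. It has integer weights, mass zero, and total variation at most $C(k+1)n\leq2N$ if $C_0$ is large. It therefore comes from an $N$-pair.

\paragraph{The profiles are far apart.}
For $t\in[0,1]^m$, one has
\[
\phi(\diag+\eta t)=\sum_{j=0}^kG_j\big(\min(t_1-ja,t_2,\dots,t_m)\big).
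\]
Restrict to $t_2\in[1/8,1/4]$, to $t_i\in[1/4,1]$ for $i\geq3$, and to $t_1=t_2+y$ with $y\in[0,ka]$. The argument of $G_j$ is then $t_2-(ja-y)_+$, which lies in $[1/16,1/4]$. As $\sum_jb_j=0$, we get
\[
\big|\phi(\diag+\eta t)+nH(y)\big|\leq Ck,\qquad\text{where }H(y)=\sum_jb_j(ja-y)_+.
\]
The function $H$ is affine between consecutive multiples of $a$, and
\[
H(ja+a)-2H(ja)+H(ja-a)=ab_j.
\]
One of these three values of $H$ has modulus at least $a|b_j|/4$, so that $\int_{ja-a}^{ja+a}|H|\geq ca^2|b_j|$. Summing over $1\leq j<k$ gives $\int_0^{ka}|H|\geq ca^2$. With $B=[1,1+\eta]^m$ and $N$ large, it follows that
\[
\|\phi\|_{L^1(B)}\geq\eta^m(cna^2-Ck)\geq\frac{c\,\eta^mN}{\log^3N}.
\]
The bound on $\dist$ follows from \eqref{eq:stability}. Both bounds hold for every outcome of the rounding.

\paragraph{The transforms are close.}
Fix $\kappa\in\A_s$ and $\xi\in[0,1]^m$. Since $\Psi^\kappa(0)=0$, we may assume that $r=\|\xi\|$ lies in $(0,m]$. Put $y=a\xi_1/r\in[0,a]$. Then $\phi_\xi(r+\eta rt)=\sum_jG_j(t-jy)$, and hence
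\begin{equation}\label{eq:psi-example}
\Psi^\kappa(\xi)=\eta r\int_\R\kappa(r+\eta rt)\sum_{j=0}^kG_j(t-jy)\dd t.
\end{equation}
The mean of the sum is
\[
\sum_jT_j(\cdot-jy)=n2^{-k}\,u_0*\big(\vartheta-\vartheta(\cdot-y)\big)^{*k}.
\]
Since $\|\vartheta-\vartheta(\cdot-y)\|_1=y/a\leq1$, this function is bounded by $n2^{-k}\leq N^{-1-s}$. In particular, $|\phi_\xi|\leq Ck$. The function is also supported in $[0,1]$ and, as a $k$-th difference, orthogonal to the polynomials of degree less than $k$. By \eqref{eq:taylor},
\[
|\E\,\Psi^\kappa(\xi)|\leq C\eta^{1+s}N^{-1-s}\leq C\tau.
\]

Next, $\Psi^\kappa(\xi)-\E\,\Psi^\kappa(\xi)$ is the sum, over all $j$ and all cells $I$, of the variables
\[
\eta r\int_I\kappa\big(r+\eta r(t+jy)\big)\,(G_j-T_j)(t)\dd t.
\]
There are at most $N$ of them, and they are independent and centred. By Lemma~\ref{lem:rounding} and \eqref{eq:taylor}, each is bounded by $C(\eta/n)^{1+s}$. As $(\eta/n)^{1+s}\sqrt N\leq Ck^{1+s}\tau$, Hoeffding's inequality yields
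\begin{equation}\label{eq:hoeffding}
\PP\big(|\Psi^\kappa(\xi)|>Cxk^{1+s}\tau\big)\leq2e^{-x^2}\qquad\text{for all }x\geq1.
\end{equation}

The function $\Psi^\kappa$ is $4N$-Lipschitz, because $\overline\kappa$ is $1$-Lipschitz and $\mu$ is supported in $[1,2]^m$. Take a $(\tau/4N)$-net of $[0,1]^m$ with at most $(N/\eta)^C$ points. Apply \eqref{eq:hoeffding} to each point of the net and each of the $D$ kernels, with $x=C\sqrt{\log(DN/\eta)}$. By the union bound, some outcome satisfies all these estimates, and thus the last inequality of the theorem.

\paragraph{The case $m=1$.}
Let $g$ equal $(-1)^j\binom pj$ on $[\frac j{p+1},\frac{j+1}{p+1})$ for $0\leq j\leq p$, and zero elsewhere. It is a $p$-th difference, so it is orthogonal to the polynomials of degree less than $p$. Let $n=\lfloor N/C_0\rfloor$ and $G(t)=\sum_{i=0}^{n-1}\pm g(nt-i)$, with independent uniform signs. Let $\mu$ be the image of $\mathrm dG$ under $t\mapsto1+\eta t$. It comes from an $N$-pair if $C_0$ is large, and $\dist=\|\phi\|_1\geq\eta$ since $|G|\geq1$ on $[0,1)$. As in \eqref{eq:psi-example}, $\Psi^\kappa(\xi)$ is a sum of $n$ independent centred variables bounded by $C(\eta/n)^{1+s}$. We conclude as above.\qed

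\subsubsection{Proof of Proposition~\ref{prop:few}}

By \citet{hobby}, any $M$ real integrable functions on an interval are orthogonal to some function with values $\pm1$ and at most $M$ changes of sign. Let $G$ be such a function on $[1,2)$ for the functions $t\mapsto\kappa(\|\xi_i\|t)$, and extend it by zero. The image $\mu$ of $\mathrm dG$ under $t\mapsto t\diag$ has total variation at most $2M+2\leq2N$, so it comes from an $N$-pair. One has $\Psi^\kappa(\xi_i)=\|\xi_i\|\int\kappa(\|\xi_i\|t)G(t)\dd t=0$. Finally, $\phi(x)=G(\min_jx_j)$ has modulus $1$ on $[1,2)^m$, so $\dist\geq1$ by \eqref{eq:stability}.\qed

\subsection{Proofs of the inverse bounds}

We first show that convolution with $S$ detects every integer-valued step function. We then show that many pushforwards retain a fraction $N^{-1-\eps}$ of the distance between the profiles. Theorem~\ref{thm:kernel} is the combination of these two facts.

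\subsubsection{An uncertainty principle for random signs}

For a square matrix $A$, let $\|A\|_{(r)}$ be the largest operator norm of a principal submatrix of $A$ of size at most $r$. We use the following estimate; see also \citet[Lemma~12.36]{foucart}.

\begin{lemma}[{\citealp[Section~3]{RV}}]\label{lem:RV}
Let $2\leq r\leq k\leq d$, and let $x_1,\dots,x_k\in\mathbb C^d$ have entries of modulus at most $1$. If $\sigma_1,\dots,\sigma_k$ are independent uniform signs, then, with an absolute constant $C$,
\[
\E\,\Big\|\sum_j\sigma_jx_jx_j^*\Big\|_{(r)}\leq C\sqrt r\,(\log d)^2\,\Big\|\sum_jx_jx_j^*\Big\|_{(r)}^{1/2}.
\]
\end{lemma}

Let $U$ be the unitary operator on $L^2(\TT)$ that multiplies the $j$-th Fourier coefficient by $\sigma_{|j|}$. Such operators are used in compressed sensing by \citet{romberg}. The inequality below says that $f$ and $Uf$ cannot both be concentrated on small sets. It is a form of the Kashin splitting of bounded orthonormal systems of \citet{guedon}. We include the proof, as we need one sequence of signs for all degrees.

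\begin{lemma}\label{lem:signs}
Almost surely, the series \eqref{eq:series} converges in $C^s(\TT)$, and there is $C$ such that, for all integers $L\geq1$ and all trigonometric polynomials $f$ of degree less than $2^L$,
\begin{equation}\label{eq:kashin}
\|f\|_2\leq CL^4\big(\|f\|_1+\|Uf\|_1\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $B_l$ be the inner sum in \eqref{eq:series}. By the Salem--Zygmund inequality \citep[Chapter~6]{kahane}, $\|B_l\|_\infty\leq C\sqrt{l2^l}$ outside an event of probability at most $2^{-l}$. Almost surely, this holds for all large $l$. Bernstein's inequality then gives $w_l\|B_l\|_{C^s}\leq Cw_l2^{ls}\|B_l\|_\infty\leq Cl^{-3/2}$, which is summable.

Let $L$ be large, $d=2^{L+1}-1$ and $r=\lfloor d/L^8\rfloor$. The vectors $x_j=(e^{2\pi\mathrm ijk/d})_{0\leq k<d}$, for $|j|<2^L$, are orthogonal with squared norm $d$. Thus $U_L=d^{-1}\sum_j\sigma_{|j|}x_jx_j^*$ is unitary. Applying Lemma~\ref{lem:RV} separately to $j\geq0$ and to $j<0$ gives
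\[
\E\,\|U_L\|_{(2r)}\leq CL^2\sqrt{r/d}\leq CL^{-2}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $\|U_L\|_{(2r)}\leq1/2$ for all large $L$.

Take such an $L$, a vector $x\in\mathbb C^d$ and $y=U_Lx$. Let $I$ consist of the indices of the $r$ largest entries of $x$ and of the $r$ largest entries of $y$, in modulus. The other entries of $x$ have modulus at most $\|x\|_1/r$, so $\|x_{I^c}\|_2\leq\|x\|_1/\sqrt r$, and likewise for $y$. Hence
\[
\|x\|_2=\|y\|_2\leq\|y_{I^c}\|_2+\|x_{I^c}\|_2+\|(U_Lx_I)_I\|_2\leq\frac{\|x\|_1+\|y\|_1}{\sqrt r}+\frac{\|x\|_2}2.
\]
Apply this to $x=(f(u+k/d))_k$, for which $y=(Uf(u+k/d))_k$ and $\|x\|_2=\sqrt d\,\|f\|_2$. Integrating over $u\in\TT$ gives \eqref{eq:kashin}, because $\sqrt{d/r}\leq CL^4$. The finitely many remaining values of $L$ are covered by the bound $\|f\|_2\leq\sqrt d\,\|f\|_1$.
\end{proof}

For the rest of the section, we fix signs for which Lemma~\ref{lem:signs} holds.

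\subsubsection{Integer-valued step functions}

\begin{proposition}\label{prop:circle}
Let $N\geq3$ and $\eta\in(0,1]$. Let $G$ be an integer-valued step function on $\TT$ that vanishes on $[1/2,1)$, has variation at most $2N$ and satisfies $\|G\|_1\geq\eta$. Then $|S*G|\geq c\Lambda^{-C}\tau$ on a set of measure at least $c\Lambda^{-8}$.
\end{proposition}

\begin{proof}
Write $\Delta_hG=G(\cdot+h)-G$ and $\alpha=s+1/2$, so that $1/2\leq\alpha<p$. Let $P_l$ be the Fourier projection on the frequencies $2^{l-1}\leq|j|<2^l$. Its norm on $L^1(\TT)$ is at most $Cl$. Put $\beta=c_0\eta\Lambda^{-13}$, and let $L$ be the least integer with $2^L\geq C_1N/\beta$. Here $C_1$ is a large absolute constant, and $c_0\in(0,1)$ will be chosen last. Since $L\leq C\Lambda(1+\log(1/c_0))$, the product $L^{13}\beta$ tends to zero with $c_0$, uniformly in $N$ and $\eta$.

\emph{A difference with small support.} The map $h\mapsto\|\Delta_hG\|_1$ is continuous, vanishes at $0$ and equals $2\|G\|_1$ at $1/2$. We can thus choose $h$ such that $H=\Delta_hG$ satisfies $\|H\|_1=\beta$. The function $H$ has mean zero, and its variation and supremum norm are at most $4N$. Because it is integer-valued, the set $E=\{H\neq0\}$ has measure at most $\beta$.

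\emph{A band of frequencies.} Let $\Phi$ be a Jackson kernel of degree less than $2^L$, so that $\Phi\geq0$, $\int\Phi=1$ and $\int_{-1/2}^{1/2}|u|\Phi(u)\dd u\leq C2^{-L}$. Then $\|H-\Phi*H\|_1\leq CN2^{-L}\leq\beta/2$ if $C_1$ is large. Hence $\int_E|\Phi*H|\geq\beta/2$, and the Cauchy--Schwarz inequality gives $\|\Phi*H\|_2\geq\sqrt\beta/2$. The Fourier coefficients of $\Phi$ have modulus at most $1$, so there is $l\in\{1,\dots,L\}$ with
\[
\|P_lH\|_2\geq\frac{\sqrt\beta}{2\sqrt L}.
\]

\emph{Isolating the band.} Let $t=2^{-l-1}$ and $f=\sum_{i\geq1}w_i\,\Delta_t^pP_iH$. Comparing Fourier coefficients shows that
\begin{equation}\label{eq:Uf}
Uf=\Delta_t^p\Delta_h(S*G).
\end{equation}
On the $l$-th band, $|e^{2\pi\mathrm ijt}-1|\geq1$. Therefore
\begin{equation}\label{eq:f2}
\|f\|_2\geq w_l\|P_lH\|_2\geq\tfrac12L^{-5/2}\,2^{-l\alpha}\sqrt\beta.
\end{equation}
By Bernstein's inequality in $L^1$, one has $\|\Delta_t^pP_iH\|_1\leq C\min(1,2^{(i-l)p})\,i\beta$. As $0<\alpha<p$, it follows that
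\[
\|f\|_1\leq C\beta\sum_{i\geq1}2^{-i\alpha}\min(1,2^{(i-l)p})\leq C2^{-l\alpha}\beta.
\]
Let $f_>$ be the sum of the terms of $f$ with $i>3L$. Since $\alpha\geq1/2$ and $l\leq L$,
\[
\|f_>\|_2\leq C2^{-3L\alpha}\|H\|_2\leq C2^{-l\alpha}2^{-L}N\leq C2^{-l\alpha}\beta.
\]

\emph{Conclusion.} Apply \eqref{eq:kashin} to $f-f_>$, which has degree less than $2^{3L}$. With the last three estimates, we obtain
\[
\|f\|_2\leq CL^4\big(\|Uf\|_1+2^{-l\alpha}\beta\big)\leq CL^4\|Uf\|_1+C\sqrt{L^{13}\beta}\,\|f\|_2.
\]
Choose $c_0$ so that the last term is at most $\|f\|_2/2$. Then $\|Uf\|_1\geq cL^{-4}\|f\|_2=cL^{-4}\|Uf\|_2$. By the Paley--Zygmund inequality, $|Uf|\geq\|Uf\|_1/2$ on a set of measure at least $cL^{-8}$. Moreover, by \eqref{eq:f2} and the bound $2^l\leq2C_1N/\beta$,
\[
\|Uf\|_1\geq cL^{-13/2}(\beta/N)^\alpha\sqrt\beta\geq c\Lambda^{-C}\tau.
\]
By \eqref{eq:Uf}, $Uf$ is a signed sum of $2^{p+1}$ translates of $S*G$. At each point, one of them has modulus at least $2^{-p-1}|Uf|$. This proves the proposition.
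\end{proof}

\subsubsection{Pushforwards along non-negative forms}

The quadratic comparisons recalled in the introduction would not give the right exponent. We need the following almost linear one, in which only the directions of $\Sigma$ are used.

\begin{proposition}\label{prop:slices}
Let $m\geq2$ and $\eps>0$, and let $\theta$ be uniform in $\Sigma$. For every $N$-pair, one has $\|\phi_\theta\|_1\geq cN^{-1-\eps}\,\dist$ with probability at least $1/2$.
\end{proposition}

The idea is to write a Kantorovich potential as an average of functions $z\mapsto g_\theta(\theta\cdot z)$, by successive corrections at finer and finer scales. We allow $\theta$ to have any law on $\Sigma$ such that
\begin{equation}\label{eq:smallball}
\PP\big(|\theta\cdot v|\leq t\|v\|\big)\leq4m\,m!\;t\qquad\text{for all $v\neq0$ and $t>0$.}
\end{equation}
Let $Z\subseteq\R^m$ be a set of at most $n$ points, and let $\nu(z,r)$ be the number of points of $Z$ in the closed ball of centre $z$ and radius $r$. In the spirit of Cartan's covering lemma, we attach to $\lambda>0$ and $z\in Z$ the scale
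\[
\rho_\lambda(z)=\max_{r\geq0}\big(\lambda\nu(z,r)-r\big).
\]
For all $r\geq0$ and $K\geq1$, the definition gives
\begin{equation}\label{eq:rho}
\lambda\leq\rho_\lambda(z)\leq\lambda n,\qquad\lambda\nu(z,r)\leq r+\rho_\lambda(z),\qquad K\rho_{\lambda/K}(z)\leq\rho_\lambda(z).
\end{equation}
For $f:Z\to\R$, let $[f]_\lambda$ be the least $b$ such that $|f(z)|\leq b$ and $|f(y)-f(z)|\leq b\|y-z\|/\rho_\lambda(z)$ for all $y,z\in Z$.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:smallball}, and let $3\leq K\leq n$ and $A=C\log^2n$ with $C$ large enough. If $[f]_\lambda\leq1$, there are $(AK/\lambda)$-Lipschitz functions $g_\theta:\R\to\R$, depending continuously on $\theta$, such that $\tilde f(z)=f(z)-\E\,g_\theta(\theta\cdot z)$ satisfies $[\tilde f]_{\lambda/K}\leq A/K$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_\lambda$ and $\rho'=\rho_{\lambda/K}$, and fix $z\in Z$. Say that $y\in Z$ \emph{collides} with $z$ if $|\theta\cdot(y-z)|\leq6\rho'(y)$. Let $O_\theta$ be the maximum of $|f(y)-f(z)|$ over these points. We first show that
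\begin{equation}\label{eq:osc}
\E\,O_\theta\leq\frac{C\log n}K.
\end{equation}

For $y\in Z$, let $r_y$ attain the maximum that defines $\rho'(y)$, and put $R_y=r_y+\rho'(y)$. Then $\rho'(y)\leq R_y$ and $KR_y=\lambda\nu(y,r_y)\leq\lambda\nu(y,R_y)$. Fix $r>0$, and let $Z_r=\{y\in Z:r<\|y-z\|\leq2r\}$. For $y\in Z_r$, \eqref{eq:rho} gives
\[
KR_y\leq\lambda\nu(z,2r+R_y)\leq2r+R_y+\rho(z),
\]
so that $R_y\leq r+\rho(z)$. Selecting points greedily by decreasing $R_y$, we find $Y\subseteq Z_r$ with two properties. First, the closed balls of centre $y\in Y$ and radius $R_y$ are disjoint. Second, for each $y'\in Z_r$ there is $y\in Y$ with $R_{y'}\leq R_y$ and $\|y-y'\|\leq2R_y$. By the first property and \eqref{eq:rho},
\[
K\sum_{y\in Y}R_y\leq\lambda\nu\big(z,3r+\rho(z)\big)\leq\min\big(3r+2\rho(z),\lambda n\big).
\]
By the second, if some point of $Z_r$ collides with $z$, then $|\theta\cdot(y-z)|\leq8R_y$ for some $y\in Y$. By \eqref{eq:smallball}, this has probability at most $C\sum_{y\in Y}R_y/r$. On $Z_r$, we also have $|f-f(z)|\leq2\min(1,r/\rho(z))$. The contribution of $Z_r$ to $\E\,O_\theta$ is thus at most
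\[
\frac CK\min\Big(1,\frac r{\rho(z)}\Big)\min\Big(3+\frac{2\rho(z)}r,\frac{\lambda n}r\Big)\leq\frac CK\min\Big(5,\frac{\lambda n}r\Big).
\]
The points within distance $\lambda/K$ of $z$ contribute at most $1/K$. Summing over $r=2^i\lambda/K$ with $i\geq0$ proves \eqref{eq:osc}.

We now define $g_\theta$, which does not depend on $z$. Let $\ell=1+\lceil\log_2(nK)\rceil$ and
\[
h_y(t)=\big(2\rho'(y)-|t-\theta\cdot y|\big)_+,\qquad V=\max\Big(\sum_{y\in Z}h_y^\ell,\ (\lambda/K)^\ell\Big),\qquad g_\theta=\frac1V\sum_{y\in Z}f(y)h_y^\ell.
\]
The large exponent $\ell$ gives priority to the points with a large scale. By H\"older's inequality and the bound $n^{1/\ell}\leq2$, we have almost everywhere
\begin{equation}\label{eq:weights}
\frac{|V'|}V\leq\frac1V\sum_y|(h_y^\ell)'|\leq\frac\ell V\sum_yh_y^{\ell-1}\leq2\ell\,V^{-1/\ell}.
\end{equation}
As $|f|\leq1$, it follows that $g_\theta$ is $(4\ell K/\lambda)$-Lipschitz.

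Let $I$ be the closed interval of centre $\theta\cdot z$ and radius $\rho'(z)$. On $I$, one has $h_z\geq\rho'(z)\geq\lambda/K$. Hence $V=\sum_yh_y^\ell\geq\rho'(z)^\ell$ there, and
\[
g_\theta-f(z)=\frac1V\sum_y\big(f(y)-f(z)\big)h_y^\ell.
\]
We split this sum in two. If $\rho'(y)\geq\rho'(z)/4$ and $h_y$ is not identically zero on $I$, then $y$ collides with $z$, so $|f(y)-f(z)|\leq O_\theta$. If $\rho'(y)<\rho'(z)/4$, then $h_y\leq\rho'(z)/2$. Since $n2^{1-\ell}\leq1/K$, the sums of $h_y^\ell/V$ and of $|(h_y^\ell)'|/V$ over the points of the second kind are at most $1/K$ and $\ell/(K\rho'(z))$ respectively. With \eqref{eq:weights}, we conclude that on $I$,
\[
|g_\theta-f(z)|\leq O_\theta+\frac2K\qquad\text{and}\qquad|g_\theta'|\leq\frac{C\ell}{\rho'(z)}\Big(O_\theta+\frac1K\Big)\quad\text{a.e.}
\]

By \eqref{eq:osc}, the first inequality gives $|\tilde f(z)|\leq C\log n/K$ for every $z\in Z$. This also gives the required bound on $|\tilde f(y)-\tilde f(z)|$ when $\|y-z\|>\rho'(z)$. When $\|y-z\|\leq\rho'(z)$, we have $\theta\cdot y\in I$ for every $\theta\in\Sigma$. The second inequality, together with \eqref{eq:rho} and \eqref{eq:osc}, then yields
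\[
|\tilde f(y)-\tilde f(z)|\leq\frac{\|y-z\|}{\rho(z)}+\frac{C\ell\log n}K\,\frac{\|y-z\|}{\rho'(z)}\leq\frac{C\log^2n}K\,\frac{\|y-z\|}{\rho'(z)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slices}]
We may assume that $\eps<1$ and $W=\dist>0$. We may also assume that $N$ is large, since an $N$-pair is an $N'$-pair for all $N'\geq N$. Let $Z$ be the support of $\mu$, let $n=2N$, and let $\theta$ first have any law satisfying \eqref{eq:smallball}.

The optimal cost of matching $\mu^+$ to $\mu^-$ for the truncated metric $\min(\|y-z\|,W)$ is still $W$, because a bijection affected by the truncation costs at least $W$. By Kantorovich duality, there is thus a $1$-Lipschitz function $f_0$ on $Z$ with $|f_0|\leq W$ and $\int f_0\dd\mu=W$. Let $\lambda=W/n$. Then $\rho_\lambda\leq W$, so $[f_0]_\lambda\leq W$.

Let $K=n^{\eps/2}$ and $J=\lceil4/\eps\rceil$. Applying Lemma~\ref{lem:step} repeatedly, we obtain functions $f_1,\dots,f_J$ on $Z$ such that
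\[
[f_j]_{\lambda/K^j}\leq(A/K)^jW\qquad\text{and}\qquad f_j(z)-f_{j+1}(z)=\E\,g_{j,\theta}(\theta\cdot z),
\]
where $g_{j,\theta}$ has Lipschitz constant at most $(A/K)^jW\cdot AK^{j+1}/\lambda=nKA^{j+1}$. For any Lipschitz function $g$, integration by parts gives $\int g(\theta\cdot z)\dd\mu(z)=-\int g'\phi_\theta$. Therefore
\[
W=\int f_0\dd\mu\leq JnKA^J\,\E\|\phi_\theta\|_1+n(A/K)^JW.
\]
Since $K^J\geq n^2$, the last term is at most $W/2$ for large $N$. We get
\begin{equation}\label{eq:mean-slices}
W\leq C_2N^{1+\eps}\,\E\|\phi_\theta\|_1,
\end{equation}
where $C_2$ depends only on $m$ and $\eps$.

The uniform law on $\Sigma$ satisfies \eqref{eq:smallball} with half the constant. Indeed, it is the law of $\xi/\|\xi\|$ for $\xi$ uniform in $\{\xi\in\R_+^m:\|\xi\|\leq1\}$, a set of volume $1/m!$. The event in \eqref{eq:smallball} implies $|\xi\cdot v|\leq t\|v\|$. This defines a subset of $[0,1]^m$ of volume at most $2mt$, since some coordinate of $v$ has modulus at least $\|v\|/m$.

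Suppose that the event $\|\phi_\theta\|_1<W/(C_2N^{1+\eps})$ had probability at least $1/2$ for the uniform law. The law conditioned on this event would satisfy \eqref{eq:smallball}, in contradiction with \eqref{eq:mean-slices}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:kernel}}

For $\theta\in\Sigma$, the function $\phi_\theta$ is an integer-valued step function that vanishes outside $[1,2)$ and has variation at most $2N$. Define $G_\theta$ on $\TT$ by $G_\theta(u)=\phi_\theta(4^u)$ for $u\in[0,1)$. It vanishes on $[1/2,1)$, has variation at most $2N$, and satisfies $\|G_\theta\|_1\geq\|\phi_\theta\|_1/3$. For $v\in[0,1]$ and $r=4^{-v}$, the definition of $\kappa_s$ and the evenness of $S$ give
\begin{equation}\label{eq:convolution}
\begin{aligned}
\Psi^{\kappa_s}(r\theta)&=r\int_1^2\kappa_s(rt)\phi_\theta(t)\dd t\\
&=c_s\int_1^2S(\log_4t-v)\,\phi_\theta(t)\,\frac{\mathrm dt}t=c_s\log4\cdot(S*G_\theta)(v).
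\end{aligned}
\end{equation}

Let $\eta'=c\eta N^{-\eps/(1+s)}$, with $c\leq1$ small enough. Then $\|G_\theta\|_1\geq\eta'$ for a set of $\theta$ of probability at least $1/2$. For $m\geq2$, this follows from Proposition~\ref{prop:slices}. For $m=1$, it holds because $\Sigma=\{1\}$ and $\|\phi\|_1=\dist$.

For each such $\theta$, apply Proposition~\ref{prop:circle} with $\eta'$ in place of $\eta$. Since $\log(N/\eta')\leq C\Lambda$, the modulus of \eqref{eq:convolution} is at least $cN^{-\eps}\Lambda^{-C}\tau$ for a set of $v$ of measure at least $c\Lambda^{-8}$. In the coordinates $(v,\theta)$, the Lebesgue measure on $\{\xi\in\R_+^m:1/4\leq\|\xi\|\leq1\}$ has a density bounded from below. This region is contained in $[0,1]^m$, and Fubini's theorem completes the proof.\qed

\subsubsection{Proof of Corollary~\ref{cor:exponents}}

In both cases, $\delta/N_*$ is a fixed negative power of $N$, and the claimed value is
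\[
(\delta/N_*)^{1+s}N^{-1/2-s+o(1)}.
\]
For the upper bound, apply Theorem~\ref{thm:obstruction} with $D=1$ and $\eta=C\delta(\log N)^3/N_*$, which is at most $1$ for large $N$. Its constants do not depend on the kernel. For the lower bound, apply Theorem~\ref{thm:kernel} with $\eta=\delta/N_*$ and arbitrary $\eps>0$. Then $\Lambda=O(\log N)$, so the theorem gives the required bound on the $L^1$ norm of $\Psi^{\kappa_s}$. On $[0,1]^m$, the $L^q$ norm is at least the $L^1$ norm.\qed

\subsubsection{Proof of Theorem~\ref{thm:sampling}}

Let $\tau_0$ be the lower bound given by Theorem~\ref{thm:kernel} for $N$ and $\eta/2$. Choose a finite subset of $[1,2]^m$ that is within distance $b=\min(\eta,\tau_0)/(4N)$ of every point of the cube. It can be taken with at most $(N/\eta)^C$ points. Moving each atom of $\mu$ to a nearest point of this set changes $\dist$ by at most $2Nb\leq\eta/2$. It changes $\Psi^{\kappa_s}$ by at most $2Nb\leq\tau_0/2$ on $[0,1]^m$.

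There are at most $e^{CN\Lambda}$ rounded measures. If one of them has $\dist\geq\eta N_*/2$, then by Theorem~\ref{thm:kernel}, the probability that its transform has modulus less than $\tau_0$ at all of $\xi_1,\dots,\xi_M$ is at most $\exp(-cM\Lambda^{-8})$. For $M\geq CN\Lambda^9$ with $C$ large, these probabilities add up to at most $e^{-N}$. Outside the corresponding events, every $N$-pair with $\dist\geq\eta N_*$ satisfies $\max_i|\Psi^{\kappa_s}(\xi_i)|\geq\tau_0/2$.\qed

\end{document}
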